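# Sharp efficiency bounds for score tests in deconvolution with log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests about the density of a real signal observed with additive noise, and compare them locally with tests based on noise-free data. Suppose that the noise is log-concave with variance $\sigma^2$ and the null density has Poincaré constant $C$. We prove that more than the fraction $\sigma^2/(\sigma+\sqrt C)^2$ of the Fisher information is lost in every direction of alternatives. This is best possible for all $C$ and $\sigma$, and only exponential noise is extremal. When signal and noise are both log-concave, we find the exact set of possible pairs of efficiencies for testing the signal and testing the noise. The smaller of the two is always below $8/9$. Score tests with any number of components are constructed for every possible pair of positive efficiencies.

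## 1. Introduction

A test is usually judged by the number of observations it needs to detect a given alternative. Score tests, which go back to Neyman (1937), make this number small in chosen directions of alternatives. For direct observations, their data-driven versions are asymptotically efficient, in the intermediate sense, in infinitely many directions (Inglot and Ledwina, 1996).

In the deconvolution problem one observes $Y=X+\varepsilon$ in place of the signal $X$. Minimax rates of testing in this model were obtained by Butucea (2007). Langovoy (2007) constructed data-driven score tests for known noise and for noise with an unknown parameter; see also Pommeret (2009). His construction starts from an auxiliary parametric family, which may be chosen freely. This raises a first question: with the best choice of the family and of the test, how close can one come to the power available without noise?

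A second question comes from Remark 9 of the same paper. It points out that the method can test the noise as well as the signal, and suggests that, apart from trivial cases, one cannot have full information about both. No quantitative statement is given there.

Both questions concern the fraction $e_X$ of the Fisher information on the signal that survives in the most favourable direction. This number is the squared maximal correlation of $X$ and $Y$ (Rényi, 1959). It equals $1/2$ if $X$ and $\varepsilon$ have the same law (Dembo, Kagan and Shepp, 2001; Bryc, Dembo and Kagan, 2005). For Gaussian noise, Wager (2015) studied the most favourable families. For the same noise it is known that
$$1-e_X\ \ge\ \frac{\sigma^2}{\sigma^2+C}, \tag{1}$$
where $\sigma^2$ is the noise variance and $C$ is the Poincaré constant of the signal (Chen, Chewi, Salim and Wibisono, 2022; Klartag and Ordentlich, 2024, Theorem 1.1). The Cramér–Rao inequality extends (1) to other noises, with $\sigma^2$ replaced by the reciprocal of the location Fisher information. But that extension says nothing for uniform or exponential noise. To our knowledge, no sharp bound for the class of log-concave noises has been given.

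In this paper we prove that, for every log-concave noise on the line and every signal with $C<\infty$,
$$1-e_X\ \ge\ \frac{\sigma^2}{(\sigma+\sqrt C)^2}.$$
The right side is best possible for each $C$ and $\sigma$. Thus (1), which remains the better bound for Gaussian noise, is false for this class. If the signal is log-concave too, we show that positive efficiencies $e_1$ for the signal and $e_2$ for the noise can occur together if and only if
$$\Bigl(\frac1{\sqrt{1-e_1}}-1\Bigr)\Bigl(\frac1{\sqrt{1-e_2}}-1\Bigr)<4 .$$
The bounds hold for all tests, and score tests approach them in any number of directions at once.

The proof uses the Stein kernel of the noise (Stein, 1986). We need the one-dimensional case of a differential inequality of Klartag (2014). Chen and Klartag (2026) refined that inequality to bound the second moment of the kernel sharply in every dimension. On the line we compare the whole distribution of the kernel with the exponential law, and use this to build a substitute for the score of the noise.

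In Section 2, we define the efficiencies and relate them to power. In Section 3, we state the bound for known noise. In Section 4, we treat signal and noise together. In Section 5, we construct tests which show that the bounds are exact. In Section 6, we show that log-concavity cannot be replaced by symmetry and unimodality. All proofs are in the Appendix.

## 2. Notation and basic assumptions

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent and real-valued. The noise has a density $h$, mean zero and variance $\sigma^2\in(0,\infty)$. The null hypothesis $H_0$ says that $X$ has density $f_0$. Expectations are taken under $H_0$ unless stated otherwise. We write $\operatorname{sd}$ for the standard deviation, $\|\cdot\|$ for the $L_2$-norm of a random variable, and $\circ$ for the inner product of row vectors.

Let $\{f_\theta\}$, $\theta\in\Theta\subseteq\mathbb R^k$, be differentiable in quadratic mean at $\theta=0$, with score $u=(u_1,\dots,u_k)$. The score of the noisy observation is $l(Y)=E[u(X)\mid Y]$ (van der Vaart, 1998, Section 25.5). If $I=\operatorname{Cov}l(Y)$ is nonsingular, the statistic of Langovoy (2007) is
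$$U_k=\frac1n\Bigl\{\sum_{j=1}^n l(Y_j)\Bigr\}\,I^{-1}\Bigl\{\sum_{j=1}^n l(Y_j)\Bigr\}^T. \tag{2}$$
Without noise the Fisher information would be $\operatorname{Cov}u(X)$.

**Definition 1.** Let $u$ and $v$ be real functions such that $u(X)$ and $v(\varepsilon)$ have finite positive variances. Call them *directions*. Their *efficiencies* are
$$e_X(u)=\frac{\operatorname{Var}E[u(X)\mid Y]}{\operatorname{Var}u(X)},\qquad e_\varepsilon(v)=\frac{\operatorname{Var}E[v(\varepsilon)\mid Y]}{\operatorname{Var}v(\varepsilon)}.$$
Put $e_X=\sup_u e_X(u)$ and $e_\varepsilon=\sup_v e_\varepsilon(v)$.

The numbers $e_X$ and $e_\varepsilon$ do not change if $X$ and $\varepsilon$ are shifted, or multiplied by a common nonzero constant. The following standard fact shows that $e_X$ limits every test, even when the direction of the alternative changes with $n$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

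**Proposition 1.** *Let $f_n=f_0(1+u_n/\sqrt n)$ be densities with $\sup|u_n|=o(\sqrt n)$ and $\|u_n(X)\|\to\delta\in(0,\infty)$. Consider any tests of $H_0$ of asymptotic level $\alpha\in(0,1)$, based on $N_n$ noisy observations, where $N_n/n\to\nu\in(0,\infty)$. Then the upper limit of their power against $f_n$ is at most $\Phi(\delta\sqrt{\nu e_X}-z_\alpha)$.*

The Neyman–Pearson test based on $n$ noise-free observations has limiting power $\Phi(\delta-z_\alpha)$. To match it one therefore needs $\nu\ge1/e_X$.

We shall use the following conditions.

⟨**L1**⟩ The density $h$ is log-concave.

⟨**L2**⟩ The density $f_0$ is log-concave.

⟨**P1**⟩ There is $C<\infty$ such that $\operatorname{Var}g(X)\le C\,Eg'(X)^2$ for every bounded $g$ with a bounded continuous derivative.

From now on $C$ is the smallest such number, the *Poincaré constant* of $f_0$. No smoothness of $h$ or $f_0$ is assumed. When $X$ has a finite variance $\sigma_X^2$, we call $r=\sigma_X/\sigma$ the *signal-to-noise ratio*.

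## 3. Efficiency bound for simple deconvolution

In this section the noise density is known. The main result of the paper is the following.

**Theorem 2.** *Suppose that ⟨L1⟩ and ⟨P1⟩ hold. Then, for every direction $u$,*
$$1-e_X(u)\ >\ \Bigl(\frac{\sigma}{\sigma+\sqrt C}\Bigr)^2. \tag{3}$$
*If $1-e_X$ is equal to the right side of (3), then $\varepsilon$ or $-\varepsilon$ is a shifted exponential variable.*

**Example 1.** Let $f_0$ be uniform on $[0,1]$, as in Neyman's smooth test. Then $C=\pi^{-2}$. For any auxiliary family and any log-concave noise, more than the fraction $\{\pi\sigma/(1+\pi\sigma)\}^2$ of the information is lost.

For a log-concave signal, $C$ can be bounded by the variance. Bobkov (1999) proved that $C\le12\sigma_X^2$. We need the sharp constant, which is that of the exponential law. We claim no priority for this inequality, and include a proof because it follows from the same lemmas as Theorem 2.

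**Proposition 3.** *If ⟨L2⟩ holds, then ⟨P1⟩ holds and $C\le4\sigma_X^2$.*

Put
$$e^*(r)=1-\frac1{(1+2r)^2}=\frac{4r(1+r)}{(1+2r)^2}.$$

**Corollary 4.** *Suppose that ⟨L1⟩ and ⟨L2⟩ hold. Then $e_X(u)<e^*(r)$ for every direction $u$, and*
$$\frac{r^2}{1+r^2}\ \le\ e_X\ \le\ e^*(r). \tag{4}$$

**Example 2.** If $X$ and $\varepsilon$ are normal, the maximal correlation of $X$ and $Y$ is their ordinary correlation. So the left side of (4) is attained. We shall see in Section 5 that the right side is attained too. At $r=1$ the two values are $1/2$ and $8/9$. As $r\to0$ they behave like $r^2$ and $4r$, so the shapes of the densities can change even the order of the required sample size.

## 4. Composite deconvolution

Suppose now that the noise density belongs to a family $\{h_\eta\}$, $\eta\in\Lambda\subseteq\mathbb R^m$. Let the true density be $h=h_0$, and let the family be differentiable in quadratic mean there. Following Langovoy (2007), call the problem *regular* if the density of $Y$ is continuously differentiable in $(\theta,\eta)$, its score is square integrable, and its Fisher information matrix is continuous and nonsingular.

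One can test $\theta=0$ with $\eta$ as a nuisance parameter, or $\eta=0$ with $\theta$ as a nuisance parameter. In the usual block notation, the efficient information for $\theta$ is $I_{11}-I_{12}I_{22}^{-1}I_{21}$, which is at most $I_{11}$. The same holds for $\eta$. Hence the efficiencies of Definition 1 are upper bounds in both composite problems.

Put $Q(e)=(1-e)^{-1/2}-1$ for $0\le e<1$.

**Theorem 5.** *Suppose that ⟨L1⟩ and ⟨L2⟩ hold. Then, for all directions $u$ and $v$,*
$$Q\bigl(e_X(u)\bigr)\,Q\bigl(e_\varepsilon(v)\bigr)<4. \tag{5}$$
*Moreover, $\min(e_X,e_\varepsilon)\le8/9$ and $e_X+e_\varepsilon\le16/9$. If $Q(e_X)Q(e_\varepsilon)=4$, then each of $X$ and $\varepsilon$ is exponential up to a shift and a change of sign.*

Thus, for a log-concave pair, either all tests about the signal or all tests about the noise need at least $9/8$ times the noise-free sample size, in the sense of Proposition 1.

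## 5. Score tests approaching the bounds

The extremal case is an exponential signal with an exponential noise of the opposite orientation.

**Theorem 6.** *Let $\sigma_X,\sigma>0$, and let $f_0$ and $h_0$ be the densities of $\sigma_X\mathcal E$ and $\sigma(1-\mathcal E)$, where $\mathcal E$ is standard exponential. Let*
$$0<e_1<e^*(r),\qquad 0<e_2<e^*(1/r).$$
*There exist orthonormal systems $u_1,u_2,\dots$ in $L_2(f_0)$ and $v_1,v_2,\dots$ in $L_2(h_0)$, consisting of smooth compactly supported functions, with the following properties. For any $k,m\ge1$ put*
$$f_\theta=f_0\Bigl(1+\sum_{j=1}^k\theta_ju_j\Bigr),\qquad h_\eta=h_0\Bigl(1+\sum_{j=1}^m\eta_jv_j\Bigr),$$
*where $(\theta,\eta)$ ranges over a sufficiently small neighbourhood of the origin.*

1. *These functions are densities, every $h_\eta$ has mean zero, and the deconvolution problem is regular.*
2. *The Fisher information matrix of $Y$ at the origin is diagonal. Its first $k$ diagonal entries equal $e_1$, and the other $m$ equal $e_2$.*
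3. *Let $U_k$ be the statistic (2) computed for the noise $h_0$. Under $\theta=0$ its law does not depend on $\eta$ and tends to $\chi^2_k$. Under $\theta=t/\sqrt n$, $\eta=0$, it tends to the noncentral $\chi_k^2$ law with noncentrality $e_1|t|^2$. The same holds for testing $\eta=0$, with the roles of $\theta$ and $\eta$ exchanged and with $m,e_2$ in place of $k,e_1$.*

The noise-free score test has noncentrality $|t|^2$. So the efficiency in Theorem 6 does not decrease with the number of components, and the nuisance parameter costs nothing at the origin.

**Corollary 7.**

1. *For all $C>0$ and $\sigma>0$, the right side of (3) cannot be increased. For every $r>0$, the right side of (4) is attained.*
2. *A point $(e_1,e_2)\in(0,1)^2$ equals $(e_X(u),e_\varepsilon(v))$ for some log-concave $f_0,h$ and some directions $u,v$ if and only if $Q(e_1)Q(e_2)<4$. Every such point is realized by the score tests of Theorem 6, for all $k$ and $m$.*

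## 6. The role of log-concavity

**Remark 8.** In Theorem 2, condition ⟨L1⟩ cannot be replaced by symmetry and unimodality. Take the noise law $(1-\delta)N(0,\delta)+\delta N(0,1/\delta)$ and let $\delta\to0$. Then $\sigma^2\to1$, while $\varepsilon\to0$ in probability. For a bounded continuous direction $u$, the correlation of $u(X)$ and $u(Y)$ tends to one. Hence $e_X\to1$.

The trade-off of Theorem 5 can even fail completely for one fixed pair of densities.

**Proposition 9.** *There exist smooth, positive, symmetric and unimodal densities $f_0$ and $h$, with finite moments of all orders, for which $e_X=e_\varepsilon=1$.*

So the remark of Langovoy (2007) has an exact quantitative form for log-concave densities, and no form uniform over directions under smoothness and moment assumptions alone.

## References

Barlow, R. E. and Proschan, F. (1975). *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

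Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1903–1921.

Bryc, W., Dembo, A. and Kagan, A. (2005). On the maximum correlation coefficient. *Theory Probab. Appl.* 49, 132–138.

Burdett, K. (1996). Truncated means and variances. *Econom. Lett.* 52, 263–267.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35, 1907–1930.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *Proc. 35th Conference on Learning Theory*.

Chen, Y. and Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350.

Inglot, T. and Ledwina, T. (1996). Asymptotic optimality of data-driven Neyman's tests for uniformity. *Ann. Statist.* 24, 1982–2019.

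Klartag, B. (2014). Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 231–260.

Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

Langovoy, M. (2007). Data-driven efficient score tests for deconvolution problems. arXiv:0707.0861.

Neyman, J. (1937). "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* 20, 149–199.

Pommeret, D. (2009). Testing distribution in deconvolution problems. arXiv:0901.4186.

Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10, 441–451.

Stein, C. (1986). *Approximate Computation of Expectations*. IMS, Hayward.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wager, S. (2015). The efficiency of density deconvolution. arXiv:1507.00832.

## Appendix

*Proof (Proposition 1).* The likelihood ratio of one observation is $1+\psi_n(Y)/\sqrt n$, where $\psi_n(Y)=E[u_n(X)\mid Y]$. We have $E\psi_n(Y)=0$, $\sup|\psi_n|=o(\sqrt n)$ and $\|\psi_n(Y)\|^2\le e_X\|u_n(X)\|^2$. Take a subsequence along which the power tends to its upper limit and $\|\psi_n(Y)\|\to\delta_1$. Then $\delta_1\le\delta\sqrt{e_X}$.

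By Taylor's formula, the Lindeberg theorem and Chebyshev's inequality, the log-likelihood ratio tends under $H_0$ to $N(-\nu\delta_1^2/2,\nu\delta_1^2)$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power by $\Phi(\delta_1\sqrt\nu-z_\alpha)$. ∎

We shall use four lemmas about a log-concave density $h$ with mean zero and variance one. Let $J$ be the interior of its support, $H$ its distribution function, and $\bar H=1-H$. On $J$ write $h=e^{-V}$. The function $V$ is convex, hence locally Lipschitz, and $V'$ denotes its right derivative. Recall that the hazard rate $h/\bar H$ is nondecreasing, so that the mean residual life $M(x)=E[\varepsilon-x\mid\varepsilon>x]$ is nonincreasing.

For an open interval $K\subseteq J$, a subscript $K$ refers to the law conditioned on $K$. For a bounded continuous function $g$ on $K$ with antiderivative $\psi$, and for $x\in K$, put
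$$A_Kg(x)=\frac1{h(x)}\int_x^{\sup K}(\psi-E_K\psi)\,h\,dy=\frac1{h_K(x)}\int_K H_K(x\wedge y)\,\bar H_K(x\vee y)\,g(y)\,dy. \tag{6}$$
The two expressions agree by Fubini's theorem. The first shows that $hA_Kg$ tends to zero at both ends of $K$ and has derivative $-(\psi-E_K\psi)h$. The second shows that $A_K$ preserves nonnegativity. It also gives Hoeffding's covariance identity in the form
$$E_K[g_1\,A_Kg_2]=\operatorname{Cov}_K(\psi_1,\psi_2),\qquad \psi_i'=g_i. \tag{7}$$

The function $\tau_K=A_K1$ is the Stein kernel of $h_K$. It is positive and continuous on $K$, and by (7) its mean is the variance of $h_K$. Write $\tau=\tau_J$. Inside expectations $\tau$ stands for $\tau(\varepsilon)$. Thus
$$(\tau h)'=-xh,\qquad \tau'=\tau V'-x,\qquad E\tau=1. \tag{8}$$

The first lemma is known; for the variance see Burdett (1996).

**Lemma 10.** *The law $h_K$ is the image of $h$ under a continuously differentiable map $T:J\to K$ with $0<T'\le1$. In particular, its variance is at most one.*

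*Proof.* By reflection and composition it is enough to treat $K=J\cap(c,\infty)$ with $c\in J$. Define $T$ by $\bar H(T(x))=\bar H(c)\bar H(x)$. Then $T$ sends $h$ to $h_K$, and $T(x)\ge x$. Logarithmic differentiation gives
$$T'(x)=\frac{(h/\bar H)(x)}{(h/\bar H)(T(x))}\in(0,1].$$
For an independent copy $\varepsilon'$ of $\varepsilon$, we get $2\operatorname{Var}T(\varepsilon)=E(T(\varepsilon)-T(\varepsilon'))^2\le2$. ∎

**Lemma 11.** *Let $g\ge0$ be bounded and continuous on $K$, and let $t>0$. If $L$ is a connected component of $\{x\in K:A_Kg(x)>t\}$, then*
$$A_Kg\le t+A_Lg\quad\text{on }L.$$
*If equality holds throughout $L$, then $V$ is affine on $L$.*

*Proof.* The function $D=(A_Kg-t-A_Lg)h$ is locally Lipschitz on $L$, and almost everywhere
$$D'=(E_K\psi-E_L\psi+tV')\,h.$$
The bracket is nondecreasing. So $D$ is first nonincreasing and then nondecreasing, and it is enough to bound it at the ends of $L$.

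At an end which lies inside $K$ we have $A_Kg=t$ and $hA_Lg\to0$, so $D\to0$. At an end shared with $K$ we have $D\le hA_Kg\to0$. Hence $D\le0$. If $D\equiv0$, the formula for $D'$ shows that $V'$ is constant on $L$. ∎

The next proof shows that $\tau(\varepsilon)$ is "new better than used in expectation". The passage from this property to a comparison with the exponential law is classical (Barlow and Proschan, 1975).

**Lemma 12.** *For every real $z<1$ we have $Ee^{z\tau}\le1/(1-z)$. If equality holds for some $z\ne0$, then $1+\varepsilon$ or $1-\varepsilon$ is standard exponential.*

*Proof.* Put $R(t)=E(\tau-t)_+$. For $t>0$, apply Lemma 11 with $K=J$ and $g=1$, and then Lemma 10. Summing over the components $L$ of $\{\tau>t\}$, we get
$$R(t)=\sum_LP(\varepsilon\in L)\,E_L(\tau-t)\le\sum_LP(\varepsilon\in L)\,E_L\tau_L\le P(\tau>t). \tag{9}$$
Thus $R\le-R'$ almost everywhere. Since $R(0)=1$, it follows that $R(t)\le e^{-t}$. By Taylor's formula,
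$$Ee^{z\tau}=1+z+z^2\int_0^\infty e^{zt}R(t)\,dt\le1+z+\frac{z^2}{1-z}=\frac1{1-z}.$$

Suppose that equality holds for some $z\neq0$. Then $R(t)=e^{-t}$ and $P(\tau>t)=e^{-t}$ for all $t>0$, so (9) consists of equalities. By Lemma 11, $V$ is affine on every component of every set $\{\tau>t\}$. Each compact subinterval of $J$ lies in such a component, so $V$ is affine on $J$. This excludes $J=\mathbb R$. A bounded $J$ is also excluded, because $\tau$ would then be bounded. Hence $J$ is a half-line and $h$ is exponential. ∎

**Lemma 13.** *Let $s>0$. Put $p=(1-e^{-s\tau})h$ on $J$ and $p=0$ elsewhere. Then $p$ is absolutely continuous on $\mathbb R$, $\int p'\,dx=0$, and*
$$\int_J\frac{p'^2}{h}\,dx\ \le\ \frac s2\,E\bigl(1-e^{-2s\tau}\bigr).$$

*Proof.* Let $\omega\ge0$ be bounded and continuous on $[0,\infty)$, and put $\Omega(t)=\int_0^t\omega$. We first show that
$$E[\omega(\tau)\tau'^2]\le E\,\Omega(\tau). \tag{10}$$
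By (8), $h\tau'=\tau hV'-xh$ has locally bounded variation on $J$. In the sense of measures,
$$d(h\tau')=\tau h\,dV'-h\,dx\ \ge\ -h\,dx.$$
This is the one-dimensional form of Lemma 5.2 of Klartag (2014). Integrating by parts over $[c,d]\subset J$, where $c<0<d$, we obtain
$$\int_c^d\omega(\tau)\tau'^2h\,dx\le\bigl[\Omega(\tau)\,h\tau'\bigr]_c^d+E\,\Omega(\tau).$$

For $x\in J$ with $x\ge0$ we have $\tau(x)h(x)=\bar H(x)(x+M(x))$ and
$$V'(x)\bar H(x)\le\int_x^{\sup J}V'h\,dy\le h(x).$$
Therefore $\tau'(x)=\tau(x)V'(x)-x\le M(x)\le M(0)$. The boundary term at $d$ is thus at most $M(0)(\sup\omega)\,\tau(d)h(d)$, which tends to zero as $d\uparrow\sup J$. The term at $c$ is treated by reflection. This proves (10). Taking $\omega=1$, we also get $E\tau'^2\le1$.

Now put $\varphi(t)=1-e^{-st}$ and $\gamma(t)=\varphi(t)/t$. The functions $\gamma$ and $t\gamma'(t)=\varphi'(t)-\gamma(t)$ are bounded. Since $p=\gamma(\tau)\,\tau h$, the function $p$ tends to zero at the ends of $J$, and by (8)
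$$p'/h=\tau\gamma'(\tau)\tau'-x\gamma(\tau)\in L_2(h).$$
Hence $p'$ is integrable, which gives the first two assertions.

Squaring the last formula and using (8) again, we find
$$\frac{p'^2}{h}=\bigl\{\tau^2\gamma'(\tau)^2\tau'^2+\tau\gamma(\tau)^2\bigr\}h-\bigl(x\,\gamma(\tau)^2\,\tau h\bigr)'.$$
The last term integrates to zero. Indeed, $x\tau(x)h(x)\le\int_x^\infty y^2h\,dy$ for $x>0$, and similarly on the left. Apply (10) with $\omega(t)=t^2\gamma'(t)^2$. Since $(t\gamma^2+\Omega)'=(\gamma+t\gamma')^2=\varphi'^2$, we get
$$\int_J\frac{p'^2}h\,dx\le E\bigl[\tau\gamma(\tau)^2+\Omega(\tau)\bigr]=E\int_0^\tau\varphi'(t)^2\,dt=\frac s2E\bigl(1-e^{-2s\tau}\bigr).\qquad∎$$

*Proof (Theorem 2).* By scaling, assume that $\sigma=1$. Take $s=1/\sqrt C$ in Lemma 13, and put
$$\xi=\frac{p(\varepsilon)}{h(\varepsilon)}=1-e^{-s\tau(\varepsilon)},\qquad \zeta=\frac{p'(\varepsilon)}{h(\varepsilon)},\qquad \mu=E\xi>0,\qquad \kappa=\frac{\operatorname{sd}\xi+\|\zeta\|/s}{\mu}.$$

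*Step 1: a bound for $\kappa$.* Let $N=E(1-e^{-2s\tau})=E(2\xi-\xi^2)$. Then $\operatorname{Var}\xi=2\mu-\mu^2-N$. Lemma 13 gives $\|\zeta\|^2\le sN/2$, and Lemma 12 with $z=-2s$ gives $N\ge2s/(1+2s)$. Starting from the Cauchy–Schwarz inequality in $\mathbb R^2$, we obtain
$$\begin{aligned}
\mu^2\kappa^2&\le\Bigl(1+\frac{1+s}s\Bigr)\Bigl(\operatorname{Var}\xi+\frac{\|\zeta\|^2}{s(1+s)}\Bigr)\\
&\le\frac{1+2s}s\Bigl(2\mu-\mu^2-\frac{1+2s}{2(1+s)}\,N\Bigr)\\
&\le\frac{1+2s}s\Bigl(2\mu-\mu^2-\frac s{1+s}\Bigr)\ \le\ \frac{1+2s}{s^2}\,\mu^2 .
\end{aligned}$$
The last inequality is $2\mu\le\frac s{1+s}+\frac{1+s}s\mu^2$. Hence
$$1+\kappa^2\le(1+1/s)^2=(1+\sqrt C)^2. \tag{11}$$
By Lemma 12, this inequality is strict unless the noise is exponential up to shift and sign.

*Step 2: smoothing.* For $\psi$ with $\|\psi(Y)\|<\infty$, put
$$\bar\psi(x)=E\psi(x+\varepsilon),\qquad \tilde\psi(x)=\mu^{-1}E[\xi\,\psi(x+\varepsilon)],\qquad \beta(x)=\operatorname{sd}\psi(x+\varepsilon).$$
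Let $B=\|\beta(X)\|=\|\psi(Y)-\bar\psi(X)\|$. For $f_0$-almost all $x$,
$$|\tilde\psi(x)-\bar\psi(x)|=\mu^{-1}\bigl|\operatorname{Cov}(\xi,\psi(x+\varepsilon))\bigr|\le\mu^{-1}(\operatorname{sd}\xi)\,\beta(x). \tag{12}$$

If $\psi$ is smooth with compact support, integration by parts gives $\tilde\psi'(x)=-\mu^{-1}E[\zeta\,\psi(x+\varepsilon)]$. Since $E\zeta=0$, this implies $|\tilde\psi'|\le\mu^{-1}\|\zeta\|\beta$. By ⟨P1⟩,
$$\operatorname{sd}\tilde\psi(X)\le(s\mu)^{-1}\|\zeta\|\,B. \tag{13}$$
As $0\le\xi\le1$, both sides of (13) are continuous in $\psi$ for the norm $\|\psi(Y)\|$. So (13) extends by density to all $\psi$ under consideration. Together with (12), it gives
$$\operatorname{sd}\bar\psi(X)\le\operatorname{sd}\tilde\psi(X)+\operatorname{sd}(\tilde\psi-\bar\psi)(X)\le\operatorname{sd}\tilde\psi(X)+\|(\tilde\psi-\bar\psi)(X)\|\le\kappa B. \tag{14}$$

Now let $u$ be a direction with $Eu(X)=0$, and put $\psi(Y)=E[u(X)\mid Y]$. We may assume that $\|\psi(Y)\|>0$, since otherwise (3) is trivial. We have
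$$\|\psi(Y)\|^2=E[u(X)\bar\psi(X)]\le\|u(X)\|\,\|\bar\psi(X)\|,\qquad \|\psi(Y)\|^2=\|\bar\psi(X)\|^2+B^2.$$
Hence, by (14) and (11),
$$e_X(u)\le\frac{\|\bar\psi(X)\|^2}{\|\psi(Y)\|^2}\le\frac{\kappa^2}{1+\kappa^2}\le1-\frac1{(1+\sqrt C)^2}. \tag{15}$$
This is (3) with $\ge$ in place of $>$. Since $\kappa$ does not depend on $u$, the last assertion of the theorem follows from Step 1.

*Step 3: strictness.* Suppose that (15) consists of equalities for some $u$. Then the noise is exponential. After changing the signs of $X$ and $\varepsilon$ if necessary, $1+\varepsilon$ is standard exponential and $\tau(x)=1+x$.

Moreover, (14) consists of equalities. So $E(\tilde\psi-\bar\psi)(X)=0$, and (12) is an equality for $f_0$-almost all $x$. For such $x$, the variable $\psi(x+\varepsilon)$ is an affine function of $\xi$. This means that $\psi(y)=c_1+c_2e^{-sy}$ for almost all $y>x-1$. Any two of these half-lines overlap, so $c_1$ and $c_2$ do not depend on $x$. Also $c_2\ne0$, since $\psi(Y)$ is not constant. But then
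$$(\tilde\psi-\bar\psi)(x)=\mu^{-1}c_2\,e^{-sx}\operatorname{Cov}(\xi,e^{-s\varepsilon})$$
has a constant nonzero sign. This contradicts $E(\tilde\psi-\bar\psi)(X)=0$. ∎

*Proof (Proposition 3).* We keep the notation of the lemmas and show that $h$ has Poincaré constant at most $4$. The claim for $f_0$ follows by shifting and scaling.

Fix a bounded open interval $K_0$ whose closure lies in $J$. For $K\subseteq K_0$, formula (6) defines an operator on $L_2(h_K)$ with a nonnegative symmetric kernel, continuous on the closed square. This operator is compact and, by (7), positive semidefinite. Its norm is the supremum of $\operatorname{Var}_K\psi/E_K\psi'^2$. Composing $\psi$ with the map of Lemma 10, applied to $h_{K_0}$, we get $\|A_K\|_{\rm op}\le\|A_{K_0}\|_{\rm op}=:1/\lambda_0$.

For $0\le\lambda<\lambda_0$, put
$$w_K=\sum_{j\ge0}\lambda^jA_K^j1,\qquad G_K(\lambda)=E_Kw_K,\qquad G(\lambda)=\sup_{K\subseteq K_0}G_K(\lambda).$$
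Then $w_K=1+\lambda A_Kw_K$ is bounded, continuous and at least one. Each $G_K$ is convex and satisfies $1\le G_K(\lambda)\le(1-\lambda/\lambda_0)^{-1}$. So $G$ is continuous on $[0,\lambda_0)$, with $G(0)=1$.

The top eigenfunction of $A_{K_0}$ can be taken nonnegative, so it is not orthogonal to $1$. By the spectral theorem, $G(\lambda)\to\infty$ as $\lambda\uparrow\lambda_0$. We can therefore fix $\lambda\in(0,\lambda_0)$ with $G(\lambda)=2$.

Let $y>1$, and let $L$ be a component of $\{w_K>y\}$. Lemma 11 with $g=w_K$ and $t=(y-1)/\lambda$ gives $w_K\le y+\lambda A_Lw_K$ on $L$. Since $A_L$ preserves order and $\lambda\|A_L\|_{\rm op}<1$, iteration yields $w_K\le y\,w_L$ on $L$. Hence $E_Lw_K\le2y$. Summing over $L$, we get
$$E_K\bigl[w_K1\{w_K>y\}\bigr]\le2y\,P_K(w_K>y).$$
Integration with respect to $dy/y$ over $(1,\infty)$ gives $E_K[w_K\log w_K]\le2(G_K-1)$.

The variance of $h_K$ is at most one. So Lemma 12, applied to the standardized version of $h_K$, gives $E_Ke^{\tau_K/2}\le2$. By Young's inequality $ab\le e^a+b\log b-b$,
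$$\tfrac12E_K[\tau_Kw_K]\le2+2(G_K-1)-G_K=G_K\le2.$$
Since $A_K$ is self-adjoint, $G_K-1=\lambda E_K[\tau_Kw_K]\le4\lambda$. Taking the supremum over $K$, we obtain $1\le4\lambda<4\lambda_0$.

Thus $\operatorname{Var}_{K_0}g\le4E_{K_0}g'^2$ for every $g$ as in ⟨P1⟩. It remains to let $K_0\uparrow J$. ∎

*Proof (Corollary 4).* The upper bounds follow from Theorem 2 and Proposition 3. By the Cauchy–Schwarz inequality, $e_X(u)$ is at least the squared correlation of $u(X)$ with any square integrable function of $Y$. Applied to $X$ and $Y$ themselves, this gives the lower bound. ∎

*Proof (Theorem 5).* By Corollary 4, $0\le Q(e_X(u))<2r$. Exchanging the roles of $X$ and $\varepsilon$ gives $0\le Q(e_\varepsilon(v))<2/r$. This proves (5).

One of $r$ and $1/r$ is at most one, and $e^*$ is increasing with $e^*(1)=8/9$. This gives the bound on the minimum. Further,
$$\sqrt{1-e_X}+\sqrt{1-e_\varepsilon}\ \ge\ \frac1{1+2r}+\frac r{r+2}\ \ge\ \frac23,$$
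where the last inequality reduces to $(r-1)^2\ge0$. Hence $(1-e_X)+(1-e_\varepsilon)\ge2/9$.

Finally, $Q(e_X)\le\sqrt C/\sigma\le2r$, and the analogous inequalities hold for the noise. If $Q(e_X)Q(e_\varepsilon)=4$, all of them are equalities. The last assertion of Theorem 2 then applies in both roles. ∎

*Proof (Theorem 6).* Put $a=1/\sigma_X$, $b=1/\sigma$ and $c=a+b$, so that $r=b/a$. At the origin, $X$ and $Z=\sigma-\varepsilon$ are exponential with rates $a$ and $b$. The variable $W=Y-\sigma=X-Z$ has the density
$$q(y)=\frac{ab}c\,e^{-ay}\quad(y>0),\qquad q(y)=\frac{ab}c\,e^{by}\quad(y<0).$$
We have $X=W_++\min(X,Z)$, where $\min(X,Z)$ is exponential with rate $c$ and independent of $W$.

Let $\psi\not\equiv0$ be smooth with compact support in $(0,\infty)$, and put $u=\psi-\psi'/c$. Then
$$E[u(X)\mid W=y]=\int_0^\infty(c\psi-\psi')(y_++x)\,e^{-cx}\,dx=\psi(y_+)=\psi(y). \tag{16}$$
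Write $\psi(y)=e^{ay/2}g(y)$ and $\rho(g)=\int g'^2/\int g^2$. Since $\int gg'=0$,
$$E\psi(W)^2=\frac{ab}c\int g^2,\qquad Eu(X)^2=\frac a{c^2}\bigl\{(b+a/2)^2+\rho(g)\bigr\}\int g^2.$$
Therefore
$$\frac{E\psi(W)^2}{Eu(X)^2}=\frac{bc}{(b+a/2)^2+\rho(g)}. \tag{17}$$
As $\rho$ runs over $(0,\infty)$, the right side runs over $(0,e^*(r))$.

Fix a smooth $g_0\not\equiv0$ with compact support in $(0,1)$. For $R>0$, take
$$g(y)=\Bigl(\frac d{dy}-\frac a2\Bigr)^2g_0(y/R).$$
By Plancherel's formula, $R^2\rho(g)$ is a positive continuous function of $R$ with positive finite limits at $0$ and $\infty$. So we can choose $R$ such that (17) equals $e_1$.

For this $g$ we have $\psi(y)e^{-ay}=(e^{-ay/2}g_0(y/R))''$. Hence $\psi(X)$ is orthogonal to $1$ and to $X$. After an integration by parts, the same follows for $u(X)$. Translating $\psi$ to the right preserves these relations and the ratio (17). Take translates $\psi_1,\psi_2,\dots$ with disjoint supports, and scale them so that $u_j=\psi_j-\psi_j'/c$ satisfies $\|u_j(X)\|=1$. Then the $u_j(X)$ are centred and orthonormal, and by (16)
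$$E[u_j(X)\mid W]=\psi_j(W),\qquad E[\psi_i(W)\psi_j(W)]=e_1\delta_{ij}.$$

Repeat the construction with $(b,a,Z,-W,e_2)$ in place of $(a,b,X,W,e_1)$. This gives orthonormal variables $v_j(\varepsilon)$, orthogonal to $1$ and to $\varepsilon$. Their conditional expectations $\phi_j(W)$ satisfy $E[\phi_i(W)\phi_j(W)]=e_2\delta_{ij}$. The functions $\phi_j$ are supported in $(-\infty,0)$, so $\psi_i\phi_j\equiv0$.

From now on, let $u,\psi$ and $v,\phi$ denote the vectors of the first $k$ and the first $m$ of these functions. For small parameters, $f_\theta$ and $h_\eta$ are densities, and $h_\eta$ has mean zero. The density of $W$ is
$$q\,\bigl(1+\theta\circ\psi+\eta\circ\phi+\theta\,\Gamma\,\eta^T\bigr),\qquad \Gamma(W)=E[u(X)^Tv(\varepsilon)\mid W]. \tag{18}$$
All coefficients in the bracket are bounded functions. So near the origin the scores are bounded and the Fisher information is continuous. At the origin the score is $(\psi,\phi)$, which gives part 2. By continuity, the information is nonsingular near the origin. This gives part 1.

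Finally, $U_k=(ne_1)^{-1}|\sum_{j=1}^n\psi(W_j)|^2$, where $W_j=Y_j-\sigma$. If $\theta=0$, the density (18) equals $q$ on $(0,\infty)$ for every $\eta$, and $\psi$ vanishes elsewhere. Thus the law of $\psi(W)$ does not depend on $\eta$. If $\theta=t/\sqrt n$ and $\eta=0$, the bounded vector $\psi(W)$ has mean $e_1t/\sqrt n$, and its covariance tends to $e_1$ times the identity matrix. The central limit theorem gives part 3 for $U_k$. The argument for the noise is the same. ∎

*Proof (Corollary 7).* For the pair of Theorem 6 we have $e_X\ge e^*(r)$. By Theorem 2 and Proposition 3,
$$2r\le Q(e_X)\le\sqrt C/\sigma\le2r.$$
So $C=4\sigma_X^2$, $e_X=e^*(r)$, and $1-e_X$ equals the right side of (3). Since $\sigma_X$ and $\sigma$ are arbitrary, part 1 follows.

In part 2, necessity is (5). Conversely, if $Q(e_1)Q(e_2)<4$, choose $r$ with $Q(e_1)/2<r<2/Q(e_2)$. Then $e_1<e^*(r)$ and $e_2<e^*(1/r)$, and Theorem 6 applies. ∎

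*Proof (Proposition 9).* Let $N$ and $N'$ take the even and the odd positive integer values respectively, with probabilities proportional to $2^{-j^3}$ at $j$. Let $Z$ and $Z'$ be standard normal, and let all four variables be independent. Put
$$X=2^{N^2}Z,\qquad \varepsilon=2^{(N')^2}Z'.$$
These are normal scale mixtures with scales bounded away from zero. So their densities are smooth, positive, symmetric and unimodal. All their moments are finite because $\sum_j2^{dj^2-j^3}<\infty$ for every $d$.

Let $N^*=\max(N,N')$ and $t_j=2^{j^2-j}$, and let $j\to\infty$ through even values. The probability of $\{N^*=j\}$ is of exact order $2^{-j^3}$. We compare this event with $\{|X|>t_j\}$ and $\{|Y|>t_j\}$, conditioning on $(N,N')$.

- The event $\{N^*>j\}$ has probability $O(2^{-(j+1)^3})$.
- On $\{N^*<j\}$, both $X$ and $Y$ are centred normal with variance at most $2\cdot4^{(j-1)^2}$. Each exceeds $t_j$ in absolute value with probability at most $2\exp(-4^{j-2})$.
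- On $\{N^*=j\}$, both are centred normal with variance at least $4^{j^2}$. Each is at most $t_j$ in absolute value with probability at most $2^{-j}$.

Hence each of $\{|X|>t_j\}$ and $\{|Y|>t_j\}$ differs from $\{N^*=j\}$ by an event of probability $o(P(N^*=j))$. The correlation of their indicators therefore tends to one, and so $e_X=1$. Odd values of $j$ give $e_\varepsilon=1$ in the same way. ∎
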